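# Unsupervised federated learning with one example per student: duality, learning from memorization, and a hidden Nishimori line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catania et al. model unsupervised federated learning by ferromagnetically coupled Hopfield students that infer the $N$-bit pattern of a paramagnetic Mattis teacher. We ask what this system does at equilibrium when an extensive dataset is scattered over many students, down to one example each. With one example per student, the model is self-dual and has a memorization phase dual to its consensus phase. Wherever an explicit effective coupling is below one, we determine the threshold at which the students' average becomes correlated with the teacher. At every load above the pooled-data threshold, there are parameters for which this average recovers the teacher, although the students memorize their own examples and have vanishing overlap with the teacher. For every coupling $\gamma>1$ there is also a temperature at which the law of their majority vote is within $O(N^{-1/2})$ of the pooled Bayes posterior, in expected total variation. With $n$ examples per student, the consensus at this temperature loses $O(n)$ nats.

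---

**Introduction—** In federated learning (FL), clients train a common model while keeping their data [1]. Catania, Decelle, Manzan, Seoane and Tantari [2] proposed a solvable version, in which a Mattis teacher generates examples and $y$ Hopfield students, coupled with strength $\gamma$, infer its pattern. Their model joins the planted Hopfield model [3] to the coupled learners of [4]. Their replica computation gives every student an extensive dataset. When the students hold disjoint data, it reaches the transition line of a learner with all the data in the limit $\gamma\to\infty$. Consensus samplers in statistics likewise become exact as the coupling diverges [5]. Other schemes transmit much larger objects, such as Hebbian matrices [6] or whole Gibbs measures [7].

Many federations consist of a large number of clients with very little data each. We therefore keep the total dataset and the coupling fixed, and ask: **can the federation still learn when each student has a single example?**

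It can. For a paramagnetic teacher and suitable parameters, we prove that the equilibrium state learns at every load above the information-theoretic threshold. The students can reach a consensus that is asymptotically an exact Bayesian sample, at finite coupling. They can also disagree almost completely, each copying its own example, while their average finds the teacher.

The proofs identify the federation with a mismatched Bayesian estimator of a rank-one matrix. Such estimators have been studied for symmetric matrices [8,9] and for rectangular matrices with rotation-invariant priors [10]. Here the matrix is rectangular, and the priors depend on $N$ and undergo their own phase transitions, so we argue directly.

**Model and learning task—** We use the student-dependent dataset scenario of [2], with equal shares. The pattern $\hat\xi$ is uniform on $\{\pm1\}^N$. The teacher draws $M$ independent examples $s^\mu\in\{\pm1\}^N$ with probability proportional to $\exp[\hat\beta(s\cdot\hat\xi)^2/2N]$. They form the columns of a matrix $S$. Throughout, $\hat\beta\in(0,1)$ is fixed and $M/N\to\alpha\in(0,\infty)$.

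Each of the $y$ students receives $n=M/y$ examples, and we write $\mu\in u$ if student $u$ holds example $\mu$. The weights $\xi^u\in\{\pm1\}^N$ have the law

$$
P(\xi\mid S)\propto\exp\Big[\frac{\beta}{2N}\sum_{u}\sum_{\mu\in u}(s^\mu\cdot\xi^u)^2+\frac{\gamma}{2y}\sum_i\Big(\sum_u\xi_i^u\Big)^2\Big],\qquad \beta,\gamma>0. \tag{1}
$$

The order parameters are the magnetizations, the federated average, and the alignment of that average with the teacher:

$$
m_u=\frac{\xi^u\cdot\hat\xi}{N},\qquad \bar\xi=\frac1y\sum_u\xi^u,\qquad \varrho=\frac{|\bar\xi\cdot\hat\xi|}{|\bar\xi|\sqrt N}.
$$

Here $|\cdot|$ is the Euclidean norm, and $\varrho=0$ if $\bar\xi=0$. For $n=1$, the overlap $p_u=\xi^u\cdot s^u/N$ measures memorization.

Probabilities refer to the teacher, the data and one sample from (1). The abbreviation w.h.p. means with probability tending to one. We write $m_0(K)$ for the largest solution of $m=\tanh(Km)$, and set

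$$
\theta(K)=\frac K{1-K},\qquad \alpha_c=\theta(\hat\beta)^{-2}.
$$

The load $\alpha_c$ is the threshold predicted in [3] for a learner with all the data.

**Thermodynamics and duality—** We adjoin, after rescaling, the hidden units of the restricted Boltzmann machine in [2]. Given $\xi$ and $S$, they are independent, with

$$
z_i\sim\mathcal N(\gamma\bar\xi_i,\ \gamma/y),\qquad x_\mu\sim\mathcal N(\beta\, s^\mu\cdot\xi^u/N,\ \beta/N)\quad(\mu\in u). \tag{2}
$$

Put $w_i=\tanh z_i$ and $v_\mu=\tanh x_\mu$, and define the probability measure

$$
\rho_{k,K}(da)\propto e^{-ka^2/2K}\cosh^k(a)\,da .
$$

Let $\pi$ be the law under which the $z_i\sim\rho_{y,\gamma}$ and $x_\mu\sim\rho_{N,\beta}$ are independent, and the $\xi_i^u$ are conditionally independent signs with means $w_i$. Since $e^{\pm a}=\cosh a\,(1\pm\tanh a)$, the Gibbs law of $(\xi,z,x)$ is $L\,d\pi/Z$, where

$$
L=\prod_{i,u}\prod_{\mu\in u}(1+s_i^\mu\xi_i^uv_\mu),\qquad Z=E_\pi L. \tag{3}
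$$

For $n=1$, summing over $\xi$ replaces $L$ by

$$
L=\prod_{i,u}(1+s_i^uw_iv_u). \tag{4}
$$

The federation is thus exactly a Bayesian who believes that $S$ has mean $wv^{\mathsf T}$. The true data have the same form. Draw independent $\hat x_\mu\sim\rho_{N,\hat\beta}$ and set $t_\mu=\tanh\hat x_\mu$. Given $(\hat\xi,t)$, the entries of $S$ are independent signs with mean matrix $\hat\xi t^{\mathsf T}$.

For $n=1$, the substitution $\xi_i^u\mapsto s_i^u\xi_i^u$ maps (1) to itself, with $S$ transposed and $(N,\beta)$ exchanged with $(y,\gamma)$. This duality exchanges students with sites, and memorization $p_u$ with consensus $\bar\xi_i$.

**Results—** In (i) and (ii) the parameters may depend on $N$, provided they converge to positive finite limits, still denoted $\beta,\gamma$.

**(i) Phases.** Memorization and consensus exclude each other.

**Theorem 1.** *Let $n=1$, and exclude the half-line $\beta=\gamma>1$. In probability,*

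$$
\frac1y\sum_u(|p_u|-p_*)^2\to0,\qquad \frac1N\sum_i(|\bar\xi_i|-c_*)^2\to0,
$$

*with the following values.*

| Phase | Region | $p_*$ | $c_*$ |
|---|---|---|---|
| disordered | $\beta,\gamma\le1$ | $0$ | $0$ |
| consensus | $\gamma>\max(1,\beta)$ | $0$ | $m_0(\gamma)$ |
| memorization | $\beta>\max(1,\gamma)$ | $m_0(\beta)$ | $0$ |

*In the disordered and memorization phases, $y^{-1}\sum_um_u^2\to0$ in probability.*

**(ii) Recovery by the average.** Recovery is governed by the effective coupling

$$
\lambda_N=\sqrt{Ny}\;E_\pi[w_1^2]\,E_\pi[v_1^2].
$$

**Theorem 2.** *Let $n=1$ and $\lambda_N\to\lambda\in[0,1)$, and put $\lambda_c=\sqrt{\alpha_c/\alpha}$.*

*(a) If $\lambda<\lambda_c$, then $\varrho\to0$ in probability.*

*(b) If $\lambda>\lambda_c$, then $\varrho\ge c$ w.h.p. for some constant $c>0$.*

The limit $\lambda$ is computed in Sec. A of the Supplemental Material (SM):

| Parameters | $\lambda$ |
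|---|---|
| fixed $\beta,\gamma<1$ | $0$ |
| fixed $\beta<1<\gamma$ | $\sqrt\alpha\,m_0(\gamma)^2\,\theta(\beta)$ |
| fixed $\gamma<1<\beta$ | $m_0(\beta)^2\,\theta(\gamma)/\sqrt\alpha$ |
| $\beta=1-g_1/\sqrt N$, $\gamma=1-g_2/\sqrt y$, with $g_1,g_2>0$ | $\omega(g_1)\,\omega(g_2)$ |

Here $\omega(g)$ is the variance of the density proportional to $e^{-ga^2/2-a^4/12}$. It decreases continuously from about $1.17$ to $0$. In the second row, the condition $\lambda=\lambda_c$ agrees with the formal many-student limit of the replica instability condition of [2].

For every $\alpha>\alpha_c$, each of the last three rows contains parameters with $\lambda_c<\lambda<1$. In the third row, **the average learns while the students memorize**. For example, take $\hat\beta=0.8$, $\alpha=1$, $\beta=3$ and $\gamma=0.4$, so that $\lambda\approx0.66$ and $\lambda_c=0.25$. A typical student then copies about $99.7\%$ of the bits of its example, up to a global sign, and has vanishing overlap with the teacher. Yet $\varrho$ stays bounded away from zero.

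Intuitively, each student keeps one free sign, and the coupling orients these signs so that the faint signals in the examples add up. This differs from learning by memorization in [3], where $\hat\beta>1$ and each example is already aligned with the teacher.

**(iii) A hidden Nishimori line.** For every $\gamma>1$ there is a unique $\beta<1$ with

$$
m_0(\gamma)^2\,\frac{\beta}{1-\beta}=\frac{\hat\beta}{1-\hat\beta}. \tag{5}
$$

Let $\mathcal Q_S$ be the Gibbs law of the consensus vector $\sigma=(\operatorname{sign}z_i)_i$. Let $\mathcal P_S$ be the true posterior of $\hat\xi$ given all the data.

**Theorem 3.** *Fix $\gamma>1$ and $\beta$ satisfying (5), and any $\alpha>0$. There is a constant $C$ such that the following hold for large $N$.*

*(a) If $n=1$, then $\mathbb E\|\mathcal P_S-\mathcal Q_S\|_{\rm TV}\le C/\sqrt N$. The same bound holds with $\sigma$ replaced by the students' majority vote.*

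*(b) For every $n$ dividing $M$, the relative entropy satisfies $\mathbb E\,D(\mathcal P_S\|\mathcal Q_S)\le Cn$.*

For $\hat\beta=0.8$ and $\gamma=2$, the line gives $\beta\approx0.81$. The bound in (b) is $O(1/y)$ per site, so it improves as the data become more fragmented.

These results also show that $\alpha_c$ cannot be improved. For $\alpha<\alpha_c$ and $n=1$, the line (5) has $\lambda=1/\lambda_c<1<\lambda_c$. By Theorems 1, 2(a) and 3(a), a posterior sample then has vanishing overlap with $\hat\xi$. Equivalently, $\mathbb E\|\mathbb E[\hat\xi\hat\xi^{\mathsf T}|S]\|_F^2=o(N^2)$, so no estimator has nonvanishing alignment. The analogue for Gaussian data is known [11].

**(iv) Any number of examples per student.** For $\beta<1$, the value $\gamma=1$ is critical however slowly the number of students grows.

**Theorem 4.** *Let $y=y(N)$ divide $M$, and fix $\beta$ and $\gamma$.*

*(a) If $\beta,\gamma<1$ and $y\to\infty$, then for every $\alpha$, both $\varrho$ and $y^{-1}\sum_um_u^2$ tend to zero in probability.*

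*(b) If $\gamma>1$, (5) holds and $\alpha>\alpha_c$, then $y^{-1}\sum_um_u^2\ge c$ with probability at least $1-C/y-o(1)$. The constants $c,C>0$ do not depend on $y$.*

**Discussion—** With one example per student, the bias caused by any finite coupling $\gamma>1$ can be cancelled by a change of temperature. The memorization phase shows that a successful federated average implies neither that the clients have learned nor that their weights conceal their data.

All results concern equilibrium. We prove nothing about mixing, and expect local dynamics to be slow in the two ordered phases. The critical window, where Theorem 2 gives recovery without either order, is a natural place to look for fast dynamics. Recovery for $\lambda\ge1$ away from the line (5) remains open.

---

# Appendix: Supplemental Material

Constants $c,C>0$ may depend on the fixed parameters and may change from line to line. We call $X$ *$\kappa$-subgaussian* if $Ee^{sX}\le e^{\kappa s^2/2}$ for all real $s$. Averaging over a Gaussian $s$, which we call linearization, then gives $Ee^{\eta X^2/2}\le(1-\eta\kappa)^{-1/2}$ for $0\le\eta\kappa<1$.

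## A. The priors and a first-moment bound

Let $\psi(a)=a^2/2-\log\cosh a$. This function increases with $|a|$ and satisfies $0\le\psi(a)\le a^4/12$.

**Lemma 1.** *Let $a\sim\rho_{k,K}$ and $\varsigma^2=E\tanh^2a$, with $k\to\infty$.*

*(a) For fixed $K<1$, $|a|$ is stochastically dominated by $|\mathcal N(0,\theta(K)/k)|$. In particular $\tanh a$ is $\theta(K)/k$-subgaussian. Moreover $k\varsigma^2\to\theta(K)$.*

*(b) For fixed $K>1$, the variable $\Delta=\tanh|a|-m_0(K)$ has $E\Delta=O(1/k)$ and $E\Delta^2=O(1/k)$.*

*(c) If $K\to K_\infty\in(0,\infty)$, then $a$ is $C\varsigma^2$-subgaussian and $\tanh a$ is $(1+o(1))\varsigma^2$-subgaussian. Also $\varsigma\to m_0(K_\infty)$.*

*Proof.* For (a), the density is proportional to $\exp[-ka^2/2\theta(K)-k\psi(a)]$. This is a Gaussian times a decreasing function of $|a|$, which gives the domination. The limit follows by dominated convergence. Part (b) is Laplace's method at the nondegenerate maxima $\pm Km_0(K)$.

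For (c), $a$ has the law of $K\bar\sigma+\mathcal N(0,K/k)$, where $\bar\sigma$ is an independent Curie–Weiss magnetization per spin. Newman's inequality [12] states that the magnetization $X$ of a ferromagnetic pair-interaction Ising model in zero field is $EX^2$-subgaussian. Hence $a$ is $Ea^2$-subgaussian. Laplace's method gives $|a|\to K_\infty m_0(K_\infty)$ in every $L^p$, $p<\infty$.

If $K_\infty\le1$, then $Ea^2\to0$ and $Ea^4\le C(Ea^2)^2$, so $\varsigma^2\sim Ea^2$. The claim follows from $E\cosh(s\tanh a)\le E\cosh(sa)$.

If $K_\infty>1$, then $r=\tanh|a|/\varsigma$ is bounded by a constant $R$ and tends to $1$ in probability. For $|s|\ge2R$ we have $E\cosh(sr)\le e^{R|s|}\le e^{s^2/2}$. For $|s|\le2R$,

$$
E\cosh(sr)\le Ee^{s^2r^2/2}\le e^{s^2/2}\big(1+Cs^2E|r^2-1|\big).\qquad\square
$$

Parts (a) and (b) give the first three values of $\lambda$ in the main text. For $K=1-g/\sqrt k$ with $g>0$, rescaling $a$ by $k^{1/4}$ and using dominated convergence gives $\sqrt k\,\varsigma^2\to\omega(g)$. This gives the fourth.

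By Lemma 1(a), w.h.p.

$$
|t|^2=\alpha\theta(\hat\beta)+o(1),\qquad \sum_\mu t_\mu^4\le \frac CN,\qquad \max_\mu|t_\mu|\le\frac{\log N}{\sqrt N}. \tag{A1}
$$

Write $t^u=(t_\mu)_{\mu\in u}$, and define $v^u$ similarly. Then (A1) and Cauchy–Schwarz give $\sum_u|t^u|^4\le C/y$. The matrix $S-\hat\xi t^{\mathsf T}$ has conditionally independent, centered, bounded entries, so also $\|S\|^2\le CN$ w.h.p. Whenever we condition on $(\hat\xi,t)$, we assume (A1).

**Lemma 2.** *Let $B$ be a set of configurations, possibly depending on $(\hat\xi,t)$. Conditionally on $(\hat\xi,t)$, for every real $A$,*

$$
\mathbb P(B)\le\mathbb P(\log Z<A)+e^{-A}E_\pi[e^{\phi}\mathbf 1_B],\qquad \phi=\sum_u(\xi^u\cdot\hat\xi)(v^u\cdot t^u).
$$

*If $n=1$ and $B$ involves only $(z,x)$, the same holds with $\phi=(w\cdot\hat\xi)(v\cdot t)$.*

*Proof.* The Gibbs probability of $B$ is $E_\pi[L\mathbf 1_B]/Z$. Averaging (3) or (4) over $S$ replaces $s_i^\mu$ by $\hat\xi_it_\mu$. Now apply $1+a\le e^a$ to each factor. $\square$

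## B. Phase diagram: proof of Theorem 1

By (2), w.h.p. all $|x_u|$ and $|z_i|$ are at most $R=\beta+\gamma+1$. Summing over $\xi$, the density of $(x,z)$ is proportional to

$$
\exp\sum_{i,u}\big[\Phi(x_u,z_i)+s_i^u\operatorname{artanh}(w_iv_u)\big],
$$

where

$$
\Phi(x,z)=\tfrac12\log\cosh(z+x)+\tfrac12\log\cosh(z-x)-\frac{x^2}{2\beta}-\frac{z^2}{2\gamma}.
$$

Each term of the power series of $\operatorname{artanh}(w_iv_u)$ is a rank-one matrix. On the box $[-R,R]^{N+y}$, the part of the exponent containing $S$ is therefore bounded in modulus by

$$
\|S\|\sqrt{Ny}\,\operatorname{artanh}(\tanh^2R)=O(N^{3/2}).
$$

Replacing the parameters by their limits changes the exponent by $o(N^2)$.

With $g(a)=\log\cosh a-a^2/2\gamma$, we have

$$
\Phi(x,z)=\tfrac12g(z+x)+\tfrac12g(z-x)-\tfrac12(\beta^{-1}-\gamma^{-1})x^2 .
$$

If $\gamma>\beta$, or $\gamma=\beta\le1$, the maximizers are exactly $x=0$, $|z|=\gamma m_0(\gamma)$. The case $\beta>\gamma$ is symmetric. In every case they are given by $(|x|,|z|)=(\beta p_*,\gamma c_*)$.

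Consider a configuration in the box with

$$
\frac1y\sum_u(|x_u|-\beta p_*)^2+\frac1N\sum_i(|z_i|-\gamma c_*)^2>\epsilon. \tag{B1}
$$

A fixed positive fraction of the pairs $(x_u,z_i)$ then lies at a fixed distance from the maximizers, so $\sum\Phi\le Ny(\max\Phi-c)$. A small cube around a constant maximizing configuration has volume $e^{-O(N)}$, and on it $\sum\Phi\ge Ny(\max\Phi-c/2)$. Thus (B1) has vanishing probability. The Gaussian noise in (2) has variance $O(1/N)$, which proves the first two claims.

Given $(x,z,S)$, the spins are independent with means

$$
\tanh(z_i+s_i^ux_u)=s_i^uv_u+O(|z_i|). \tag{B2}
$$

The conditional mean of $y^{-1}\sum_um_u^2$ is therefore at most $1/N+2\|S\|^2/(Ny)+2|z|^2/N$. This tends to zero in probability when $c_*=0$. $\square$

## C. Recovery threshold: proof of Theorem 2

Condition on $(\hat\xi,t)$. Let $\varsigma_w^2=E_\pi w_1^2$ and $\varsigma_v^2=E_\pi v_1^2$, and set

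$$
a=\frac w{\varsigma_w},\quad b=\frac v{\varsigma_v},\quad e=\frac{\hat\xi}{\sqrt N},\quad f=\frac t{|t|},\quad U=a\cdot e,\quad V=b\cdot f,\quad \kappa=\varsigma_w\varsigma_v .
$$

Under $\pi$, the coordinates of $a$ and $b$ are independent, symmetric, of variance one, and $(1+o(1))$-subgaussian. Moreover $\kappa^2\sqrt{Ny}=\lambda_N$, and

$$
\phi=\ell_NUV,\qquad \ell_N=\kappa\sqrt N\,|t|\to\ell:=\sqrt{\lambda/\lambda_c}.
$$

### 1. Lower bound on the free energy

**Proposition.** *Under the assumptions of Theorem 2, there are constants $c_0,C>0$ such that, for every sufficiently small fixed $\delta>0$, w.h.p.*

$$
\log Z\ge(\ell-1-C\delta)h^2,\qquad h=c_0\delta\sqrt N .
$$

We restrict to a band, in the spirit of [13], replace the noise by Gaussian noise as in [14], and adapt Latała's interpolation argument [15].

*Step 1: the entropy of a band.* Define

$$
\mathcal A=\Big\{a:\ |U-h|\le\delta h,\quad |a|^2\le(1+\delta)N,\quad \max_i|a_i|\le N^{1/20}\Big\}.
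$$

Define $\mathcal B$ in the same way from $b$ and $V$, with the constraint $|b|^2\le(1+\delta)y$. We claim that, for small $c_0$ and large $N$,

$$
\pi(\mathcal A),\ \pi(\mathcal B)\ \ge\ e^{-h^2/2-2\delta h^2}. \tag{C1}
$$

We treat $\mathcal A$, using only $\sum e_i^4\le C/N$ and $\max|e_i|\le C\log N/\sqrt N$. By (A1), these bounds also hold for $f$.

Symmetry gives $\log E_\pi e^{sa_i}\ge\log(1+s^2/2)\ge s^2/2-s^4/8$. Hence

$$
\log E_\pi e^{hU}\ge h^2/2-Cc_0^2\delta^2h^2. \tag{C2}
$$

Let $\pi_h\propto e^{hU}\pi$. We bound the $\pi_h$-probability that each constraint fails.

- For the first, Chernoff's bound with parameter $\pm\delta h$, subgaussianity and (C2) give $2\exp[-(\frac12-Cc_0^2-o(1))\delta^2h^2]$.
- For the second, Cauchy–Schwarz and Bernstein's inequality under $\pi$ give $\exp(2h^2-c\delta^2N)$.
- For the third, Cauchy–Schwarz in each coordinate gives $CN\exp(C\log^2N-cN^{1/10})$.

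Thus $\pi_h(\mathcal A)\to1$ if $c_0$ is a small enough constant, independent of $\delta$. Since

$$
\pi(\mathcal A)\ge e^{-(1+\delta)h^2}\,\pi_h(\mathcal A)\,E_\pi e^{hU},
$$

(C1) follows.

*Step 2: Gaussian replacement.* Let $\nu$ be $\pi$ conditioned on $\mathcal A\times\mathcal B$. For an $N\times y$ matrix $X$, put

$$
F(X)=\log E_\nu\exp\big(\kappa\,a^{\mathsf T}Xb-\tfrac12\kappa^2|a|^2|b|^2\big).
$$

On the support of $\nu$ we have $|\kappa a_ib_u|\le\epsilon_N:=CN^{-2/5}$. Expanding the logarithm of (4) and using (C1),

$$
\log Z\ge F(S)-(1+4\delta)h^2-O(N^2\epsilon_N^3).
$$

For $j\le3$, the $j$th derivative of $F$ in any single entry is $O(\epsilon_N^j)$. The Efron–Stein inequality gives $\operatorname{Var}F(S)=O(N^{6/5})$.

Let $G$ have independent standard Gaussian entries. Corresponding entries of $S$ and $G+\hat\xi t^{\mathsf T}$ have equal means and bounded third moments, and their variances differ by $t_u^2$. Replacing them one at a time, with a second-order Taylor expansion about the common mean, changes $\mathbb EF$ by

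$$
O(N|t|^2\epsilon_N^2+N^2\epsilon_N^3)=O(N^{4/5}).
$$

Finally, $\phi\ge\ell_N(1-\delta)^2h^2$ on the support of $\nu$. So w.h.p.

$$
\log Z\ge\big[\ell(1-\delta)^2-1-4\delta\big]h^2+\mathbb EF(G)-o(N). \tag{C3}
$$

*Step 3: interpolation.* For $s\in[0,1]$, let

$$
J(s)=-\mathbb E\log E_\nu\exp\big(\sqrt s\,\kappa\,a^{\mathsf T}Gb-\tfrac s2\kappa^2|a|^2|b|^2\big),
$$

and let $\langle\cdot\rangle_s$ be the corresponding Gibbs average. Then $J(0)=0$ and $J(1)=-\mathbb EF(G)$.

For two replicas, put

$$
R=\frac{(a\cdot a')^2}{2N}+\frac{(b\cdot b')^2}{2y},
$$

so that $\kappa^2|(a\cdot a')(b\cdot b')|\le\lambda_NR$. Gaussian integration by parts gives, for large $N$,

$$
J'(s)=\tfrac12\kappa^2\,\mathbb E\langle(a\cdot a')(b\cdot b')\rangle_s\le\tfrac12\mathbb E\langle R\rangle_s .
$$

Fix $\eta>0$ with $\lambda+3\eta<1$. The product of the two replicas' Boltzmann weights has expectation $\exp[s\kappa^2(a\cdot a')(b\cdot b')]$. Applying Jensen's inequality twice,

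$$
\eta\,\mathbb E\langle R\rangle_s\le\mathbb E\log\langle e^{\eta R}\rangle_s\le2J(s)+\Gamma,\qquad \Gamma=\log E_{\nu\otimes\nu}e^{(\lambda_N+\eta)R}.
$$

Grönwall's inequality yields $J(1)\le e^{1/\eta}\Gamma$.

It remains to bound $\Gamma$. The expectation defining it factorizes into an $a$-part and a $b$-part. Write $a^\perp=a-Ue$. Since $a\cdot a'=a^\perp\cdot a'+UU'$ and $|UU'|\le4h^2$,

$$
(\lambda_N+\eta)(a\cdot a')^2\le(\lambda+2\eta)(a^\perp\cdot a')^2+Ch^4 .
$$

Fix $a\in\mathcal A$. Use $hU'\ge(1-\delta)h^2$ on $\mathcal A$, then (C1), subgaussianity and $a^\perp\cdot e=0$. For all real $\tau$,

$$
E_\nu e^{\tau a^\perp\cdot a'}\le\frac{e^{-(1-\delta)h^2}}{\pi(\mathcal A)}\,E_\pi e^{(\tau a^\perp+he)\cdot a'}\le \exp\Big(4\delta h^2+\tfrac12(1+2\delta)\tau^2N\Big).
$$

For $\delta\le\eta/2$ we have $(\lambda+2\eta)(1+2\delta)\le\lambda+3\eta<1$. Linearization therefore bounds the $a$-part by $C\exp(4\delta h^2+Ch^4/N)$. The $b$-part is treated identically, with $y$ in place of $N$.

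Since $h^4/N=c_0^2\delta^2h^2$, we obtain $\Gamma\le C\delta h^2+C$, with $C$ independent of $\delta$. Inserting this in (C3) proves the Proposition. $\square$

### 2. From the hidden units to the average

Let $\varrho_z=|z\cdot\hat\xi|/(|z|\sqrt N)$. On the box of Sec. B, (B2) shows that the spins are conditionally independent, with variances bounded below. By the Berry–Esseen theorem, each $|\bar\xi_i|$ exceeds $c/\sqrt y$ with conditional probability at least $1/2$, independently over $i$. Hence $|\bar\xi|\ge c$ w.h.p.

By (2), $z=\gamma\bar\xi+\sqrt{\gamma/y}\,g$, with $g$ standard Gaussian and independent of $(\xi,\hat\xi)$. So w.h.p.

$$
c|\bar\xi|\le|z|\le C|\bar\xi|,\qquad z\cdot\hat\xi=\gamma\bar\xi\cdot\hat\xi+O(\log N).
$$

It follows that $c\varrho-o(1)\le\varrho_z\le C\varrho+o(1)$. It therefore suffices to prove the theorem for $\varrho_z$.

### 3. Below the threshold

Let $B=\{\varrho_z>\epsilon\}$. Under $\pi$, the signs of $z$ are uniform given its moduli, so Hoeffding's inequality gives $\pi(B)\le2e^{-\epsilon^2N/2}$.

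Choose $p>1$ with $p\ell<1$. Integrating over $V$ and then linearizing gives $E_\pi e^{p\phi}\le C$. By Hölder's inequality, $E_\pi[e^\phi\mathbf 1_B]\le e^{-cN}$. For small $\delta$, the Proposition gives $\log Z\ge-cN/2$ w.h.p. Lemma 2 now shows that $\mathbb P(B)\to0$.

### 4. Above the threshold

Here $\ell>1$, so the Proposition gives $\log Z\ge2c_1N$ w.h.p., for some $c_1>0$. Lemma 2 with $B=\{\phi<c_1N\}$ shows that $\phi\ge c_1N$ w.h.p.

Since $\log(1+r)\le r-r^2/4$ for $|r|<1$,

$$
\log L\le\|S\|\,|w||v|-\tfrac14|w|^2|v|^2\le\|S\|^2 .
$$

Thus w.h.p. the Gibbs law of $(z,x)$ has density at most $e^{CN}$ with respect to $\pi$. By Lemma 1(c), the events $|b|^2>KN$ and $|z|^2>KN\varsigma_w^2$ have $\pi$-probability at most $e^{-2CN}$ if $K$ is a large constant. So w.h.p. neither occurs. Then $\phi\ge c_1N$ implies $|U|\ge c\sqrt N$, that is,

$$
|w\cdot\hat\xi|\ge cN\varsigma_w .
$$

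If the limit $\gamma$ is at most $1$, then $\varsigma_w\to0$ and $\sum_i|z_i-w_i|\le|z|^2=o(N\varsigma_w)$.

If $\gamma>1$, the boundedness of $\lambda_N$ forces $\beta\le1$. Section B shows that the $|z_i|$ approach $\gamma m_0(\gamma)$ in empirical mean square, so $\sum_i|z_i-\gamma w_i|=o(N)$ in probability.

In both cases, w.h.p. $|z\cdot\hat\xi|\ge cN\varsigma_w$ and $|z|\le\sqrt{KN}\,\varsigma_w$. Hence $\varrho_z\ge c$. $\square$

## D. The Nishimori line: proof of Theorem 3

Write $m=m_0(\gamma)$. Define an auxiliary law $\mathbb P'$ by drawing $(\xi,z,x)\sim\pi$, and then independent signs $s_i^\mu$ with means $\xi_i^uv_\mu$. By (3), its conditional law given $S$ is the Gibbs law. We compare the true law of $(\hat\xi,S)$ with the law of $(\sigma,S)$ under $\mathbb P'$.

Under both laws the sign vector is uniform, and multiplying each row of $S$ by its sign gives a matrix independent of that vector. Call the two laws of this matrix $P_+$ and $P'_+$. The law $P'_+$ is obtained by replacing $w_i$ with $r_i=|w_i|$. The triangle inequality and the chain rule give

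$$
\mathbb E\|\mathcal P_S-\mathcal Q_S\|_{\rm TV}\le2\|P_+-P'_+\|_{\rm TV},\qquad \mathbb E\,D(\mathcal P_S\|\mathcal Q_S)\le D(P_+\|P'_+).
$$

### 1. Matching the hidden units

Let $\tilde\rho$ be the law of $\hat x_\mu/m$. By (5), its density is proportional to $\exp[-Nx^2/2\theta(\beta)-N\psi(mx)]$. Hence $d\rho_{N,\beta}/d\tilde\rho\propto e^{-W}$, where

$$
0\le W=N[\psi(x)-\psi(mx)]\le Nx^4/12 .
$$

Using $e^{-W}\le1-W+W^2/2$ and Lemma 1(a),

$$
D(\tilde\rho\,\|\,\rho_{N,\beta})=E_{\tilde\rho}W+\log E_{\tilde\rho}e^{-W}\le\tfrac12E_{\tilde\rho}W^2=O(N^{-2}). \tag{D1}
$$

We generate $P_+$ by drawing $x_\mu\sim\tilde\rho$ and using the means $t_\mu=\tanh(mx_\mu)$. With $v_\mu=\tanh x_\mu$, we have $|t_\mu-mv_\mu|\le|x_\mu|^3$.

### 2. One example per student

Let $P''$ draw $x_u\sim\rho_{N,\beta}$ and then independent entries with means $mv_u$. The relative entropy of a sign with mean $t$ with respect to one with mean $mv$ is at most $(t-mv)^2/(1-m^2)$. Together with (D1), this gives

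$$
D(P_+\|P'')\le CMN^{-2}+CNM\,E_{\tilde\rho}x^6=O(1/N).
$$

Next compare $P'_+$ with $P''$. Given $x$, the rows are independent under both laws. Put

$$
\tau_u=\frac{v_u^2}{1-m^2v_u^2},\qquad T=\sum_u\tau_u,
$$

and let $\Delta,\Delta'$ be independent copies of $r_1-m$. The $\chi^2$-divergence of one row under $P'_+$ from one row under $P''$ is

$$
E\prod_u(1+\tau_u\Delta\Delta')-1\ \le\ Ee^{T\Delta\Delta'}-1\ \le\ T(E\Delta)^2+T^2e^T(E\Delta^2)^2 .
$$

Here $|\Delta\Delta'|\le1$, and each factor is nonnegative because it is the mean of a product of two likelihood ratios.

By Lemma 1(a), $T\le|x|^2/(1-m^2)$ has bounded exponential moments of every fixed order as $N\to\infty$. Summing over rows and using Lemma 1(b),

$$
D(P'_+\|P'')\le CN/y^2=O(1/N).
$$

Pinsker's inequality, applied twice, gives $\|P_+-P'_+\|_{\rm TV}=O(N^{-1/2})$.

Under $\mathbb P'$, Laplace's method and Hoeffding's inequality show that the majority vote differs from $\sigma$ with probability at most $CNe^{-cy}$. The true law has the same conditional law of $(\xi,z)$ given $S$, and its $S$-marginal is within $O(N^{-1/2})$ in total variation. So the two vectors differ with true probability $O(N^{-1/2})$. This proves (a).

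### 3. Several examples per student

For $d\in(-1,1)^n$, let $\mathsf p_d$ be the law of $n$ independent signs with means $d_\mu$. Given $(x,r)$, one student's entries in one row have, under $P'_+$, the law

$$
\mathsf q=\tfrac{1+r}2\,\mathsf p_v+\tfrac{1-r}2\,\mathsf p_{-v}\ \ge\ \tfrac12\mathsf p_v .
$$

By (D1), the chain rule, and convexity applied to the mixture over $r$,

$$
D(P_+\|P'_+)\le O(1/N)+Ny\,E\,D(\mathsf p_t\|\mathsf q),
$$

where $x_\mu\sim\tilde\rho$ and $r$ is independent of $x$. Bounding relative entropy by $\chi^2$-divergence,

$$
D(\mathsf p_t\|\mathsf q)\le2\,\big\|(\mathsf p_t-\mathsf q)/\mathsf p_v\big\|_{L^2(\mathsf p_v)}^2 .
$$

Put $\varepsilon_\mu=(s_\mu-v_\mu)\cosh x_\mu$. Products of distinct $\varepsilon_\mu$ are orthonormal in $L^2(\mathsf p_v)$, and

$$
\frac{\mathsf p_d}{\mathsf p_v}=\prod_\mu\big[1+(d_\mu-v_\mu)\cosh(x_\mu)\,\varepsilon_\mu\big].
$$

Expand $(\mathsf p_t-\mathsf q)/\mathsf p_v$ in this basis. The constant coefficient vanishes. The coefficient of $\varepsilon_\mu$ is $(t_\mu-rv_\mu)\cosh x_\mu$. The coefficient of $\prod_{\mu\in I}\varepsilon_\mu$ has modulus at most $2\prod_{\mu\in I}(2|\sinh x_\mu|)$.

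Lemma 1 and $n=O(N)$ therefore give

$$
E\,D(\mathsf p_t\|\mathsf q)\le Cn\Big(\frac1{N^3}+\frac1{Ny}\Big)+8\sum_{j\ge2}\binom nj\Big(\frac CN\Big)^j\le C\Big(\frac n{Ny}+\frac{n^2}{N^2}\Big).
$$

Since $ny=M=O(N)$, we conclude that

$$
D(P_+\|P'_+)\le Cn, \tag{D2}
$$

which proves (b). $\square$

## E. Arbitrary fragmentation: proof of Theorem 4

### 1. Weak coupling

We first show that $\log Z\ge-Cn$ for every $S$. After summing (3) over $\xi_i^u$, the factor indexed by $(i,u)$ is

$$
\frac{\cosh H+w_i\sinh H}{\prod_{\mu\in u}\cosh x_\mu},\qquad H=\sum_{\mu\in u}s_i^\mu x_\mu .
$$

Averaging the logarithm of the numerator over the sign of $w_i$, and using concavity, gives

$$
\tfrac12\log\big[w_i^2+(1-w_i^2)\cosh^2H\big]\ge(1-w_i^2)\log\cosh H\ge(1-w_i^2)\frac{H^2}2-\frac{H^4}{12}.
$$

The logarithm of the denominator has $\pi$-mean at most $E_\pi H^2/2$. By Jensen's inequality and Lemma 1(a),

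$$
\log Z\ge-CNy\Big(\frac n{Ny}+\frac{n^2}{N^2}\Big)\ge-Cn .
$$

Since $y\to\infty$, we have $n=o(N)$.

For $d\in\mathbb R^y$, Lemma 1(a) also gives

$$
E_\pi e^{\sum_ud_u\xi_i^u}\le e^{|d|^2/2}\,E_\pi e^{w_i\sum_u\tanh d_u}\le e^{|d|^2/[2(1-\gamma)]}.
$$

Put $Y=(\sqrt N\,m_u)_u$. Independence of the sites and linearization give

$$
E_\pi e^{\eta|Y|^2}\le e^{C\eta y}\qquad\text{for }0\le\eta\le(1-\gamma)/4. \tag{E1}
$$

Let $B$ be the event that $\varrho>\epsilon$ or $y^{-1}\sum_um_u^2>\epsilon$. Hoeffding's inequality for the signs of $\bar\xi$, together with (E1), shows that $\pi(B)\le e^{-cN}$.

Now integrate over $v$, and use $\max_u|t^u|^2\le Cy^{-1/2}$ in (E1):

$$
E_\pi e^{2\phi}\le E_\pi\exp\Big(2\theta(\beta)\sum_uY_u^2|t^u|^2\Big)\le e^{C\sqrt y}=e^{o(N)} .
$$

Cauchy–Schwarz and Lemma 2 give $\mathbb P(B)\to0$, which proves (a).

### 2. On the Nishimori line

Let $Z^*$ be the density of the true law of $S$ with respect to the uniform law. Each partition function of the form (3) is also a probability density with respect to the uniform law.

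Let $Z_1$ be the partition function for the same examples split one per student, with parameters chosen so that $\lambda_c<\lambda<1$. Such parameters exist because $\alpha>\alpha_c$. Since $\mathbb E[Z_1/Z^*]=1$, the Proposition and Markov's inequality give $\log Z^*\ge3c_1N$ w.h.p., for some $c_1>0$ independent of $y$.

By (D2) and data processing, $\mathbb E\log(Z^*/Z)\le Cn$. The negative part of this logarithm has mean at most $\mathbb E[Z/Z^*]=1$. Markov's inequality applied to the positive part yields

$$
\mathbb P(\log Z<2c_1N)\le C/y+o(1).
$$

Write $\theta=\theta(\beta)$. We have

$$
\phi\le N|v||t|\le \frac{N|v|^2}{8\theta}+CN,\qquad E_\pi e^{N|v|^2/4\theta}\le2^{M/2}.
$$

Hence $E_\pi[e^\phi\mathbf 1_{|v|^2>K}]\le1$ for a large constant $K$. Apply Lemma 2 with $A=2c_1N$ and $B=\{\phi<c_1N\}\cup\{|v|^2>K\}$. With probability at least $1-C/y-o(1)$, the event $B$ fails. Hölder's inequality then gives

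$$
c_1N\le\phi\le N|v|\Big(\sum_um_u^4\Big)^{1/4}\Big(\sum_u|t^u|^4\Big)^{1/4}\le CN\Big(\frac1y\sum_um_u^2\Big)^{1/4},
$$

which proves (b). $\square$
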